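# How Many Channels Does Weight Space Alignment Need? A Near-Tight Trade-off for Finite Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep-Align aligns two neural networks by encoding each neuron with $d$ channels and matching neurons by cosine similarity. It is known to be generically exact when one network is a permuted copy of the other. We ask how many channels are needed to come within a factor $\alpha$ of the optimal total squared alignment error, in the worst case over all datasets of pairs among $k$ generic networks of any width and depth. For every fixed integer $r\ge1$ and $2r-\frac12<\alpha<2r+1$, the answer is $k^{1/r}$ up to logarithmic factors. The upper bound is an expressivity result for the original architecture, with no bound on the encoder's internal size. The lower bound holds for arbitrary encoders and does not assume the Erdős girth conjecture. Its hard networks have width polynomial in $k$ for $r\in\{1,2,3,5\}$, and are much wider otherwise. For independent, identically distributed networks, two channels essentially achieve the factor $2$, while any smaller factor can require $\Omega(k)$ channels.

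## 1 Introduction

Merging or comparing two networks usually begins with a permutation of neurons that brings their weights close together. Finding the best permutation is NP-hard (Ainsworth et al., 2023). Navon et al. (2024) proposed to learn it. Their architecture, Deep-Align, encodes each network separately, gives each neuron a feature vector in $\mathbb R^d$, and solves one linear assignment problem per layer.

The two inputs interact only through inner products of these features. The number of channels $d$ is therefore a bottleneck, however strong the encoder is. Navon et al. prove that $d=2$ generically suffices when the optimal error is zero. On real datasets the error is positive, and it is natural to ask how much each additional channel buys.

We answer this question for finite datasets. Let $d(k,\alpha)$ be the number of channels needed to come within a factor $\alpha$ of the optimal total error on every dataset of pairs among $k$ generic networks. Up to logarithmic factors, we obtain a staircase:

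| factor $\alpha$ | $[1,3)$ | $(3.5,5)$ | $(5.5,7)$ | $(2r-\frac12,\,2r+1)$ |
|---|---|---|---|---|
| $d(k,\alpha)$ | $k$ | $k^{1/2}$ | $k^{1/3}$ | $k^{1/r}$ |

The upper bound composes optimal alignments along walks of length $2r-1$ in the dataset. The triangle inequality would lose a factor $(2r-1)^2$ in squared error. We show that walks taken from a random *closed* walk lose only $2r-\frac12$ on average, and that few channels can encode enough of them.

The lower bound uses networks whose good alignments are exactly the short walks in a graph. The classical argument of this kind needs dense graphs without short cycles, whose existence is a conjecture. We avoid it by letting walks act on neurons in a noncommutative way. It is then enough that few short paths join any two vertices, which holds in a random graph.

### 1.1 Previous work

Besides exactness, Navon et al. (2024) prove that Deep-Align can simulate activation matching. Dayan et al. (2026) prove that its encoder, the DWSNet of Navon et al. (2023), is universal on generic inputs. These results do not relate $d$ to the alignment error. Aligning every input to one reference loses a factor $2$ by a standard argument, given for Wasserstein barycenters by von Lindheim (2023). Our contribution in that setting is the lower bound.

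The shape of our trade-off comes from the distance oracles of Thorup and Zwick (2005). With about $k^{1/r}$ words per point, they estimate every distance within a factor $2r-1$, and hence every squared distance within $(2r-1)^2$. Their matching lower bound assumes the girth conjecture, which Abraham et al. (2006) avoided for name-independent routing. Our closed-walk inequality is a relative of Markov type 2 (Ball, 1992). Zolotov (2016) proved that property for quotients of Euclidean space by finite groups, by lifting walks as we do.

The lower bounds borrow several tools: sign-pattern counting (Alon et al., 1985), completion of immersions to covers (Hall, 1949; Stallings, 1983), mod 2 homology covers (Arzhantseva et al., 2012), and the gadgets of Frucht (1939) and Cai et al. (1992). Dense graphs with few short paths were studied by Conlon (2019).

## 2 Preliminaries

**Weight spaces.** Let $\mathcal V$ be the weight space of an MLP architecture and $G$ the product of the symmetric groups of its hidden layers. The group acts on $\mathcal V$ by permuting coordinates. The function
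$$\ell(u,v)=\min_{g\in G}\|u-gv\|_2$$
is a metric on orbits. The *cost* of an alignment $g$ of the pair $(u,v)$ is $\|u-gv\|_2^2$. A network is *generic* if the biases within each hidden layer are distinct. The action of $G$ on generic networks is free.

**Deep-Align.** A DWSNet assigns a vector $a(v,i)\in\mathbb R^d$ to each hidden neuron $i$ of $v$. At inference time, each layer of $u$ is matched to the same layer of $v$ so as to maximize the sum of the cosine similarities of matched neurons. If there are several maximizers, we charge the most expensive one. In our constructions for finite datasets the maximizer is unique.

**Results we use.**

- **(U)** (Dayan et al., 2026.) On a compact set of generic networks, DWSNets uniformly approximate every continuous equivariant map $\mathcal V\to\mathcal V$.
- **(R)** (Mendel and Naor, 2007, Theorem 1.1.) For $0<\epsilon<1$, every $n$-point metric space has a subset of at least $n^{1-\epsilon}$ points that embeds in an ultrametric with distortion $128/\epsilon$.
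- **(W)** (Warren, 1968.) Any $m\ge\nu$ polynomials of degree at most two in $\nu$ real variables attain at most $(8em/\nu)^\nu$ sign patterns in $\{+,-\}^m$.

Fact (U) also applies to continuous equivariant neuron features in $\mathbb R^d$ that are defined only on an invariant compact set of generic networks. To see this, extend them by Tietze's theorem, average over $G$, and run $d$ networks in parallel.

## 3 The channel complexity of weight alignment

A *dataset* is a set $E$ of ordered pairs among at most $k$ generic networks of one architecture. Write $\mathrm{OPT}=\sum_{(u,v)\in E}\ell(u,v)^2$. A model *achieves the factor $\alpha$* if its total cost on $E$ is at most $\alpha\cdot\mathrm{OPT}$. This total is the alignment loss of Navon et al. (2024), evaluated at the permutations returned at inference time.

Let $d(k,\alpha)$ be the least $d$ such that, for every architecture and every dataset, some Deep-Align model with $d$ channels achieves the factor $\alpha$.

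**Theorem 3.1 (The trade-off).** *For fixed $1\le\alpha<3$ we have $d(k,\alpha)=\Theta(k)$. For a fixed integer $r\ge2$ and fixed $2r-\frac12<\alpha<2r+1$,*
$$\Omega\big(k^{1/r}/\log^{r-1}k\big)\;\le\; d(k,\alpha)\;\le\; O\big(k^{1/r}\log^{15}k\big).$$
*For $r\in\{1,2,3,5\}$ and $\alpha<2r+1$, the lower bound $\Omega(k^{1/r})$ holds already for two hidden layers of width $O(k^{1+1/r})$.*

Pairs are often formed by drawing two trained networks independently. In that setting the threshold is $2$.

**Theorem 3.2 (Independent networks).** *Let $u,v$ be independent samples from one distribution on generic networks with finite second moment.*

*(a) For every $\epsilon>0$, some Deep-Align model with two channels has expected cost at most $2\,\mathbb E\,\ell(u,v)^2+\epsilon$.*

*(b) For every fixed $\alpha<2$ there is a uniform distribution on $k$ networks, with two hidden layers of width $O(k^2)$, on which expected cost at most $\alpha\,\mathbb E\,\ell(u,v)^2$ requires $\Omega(k)$ channels.*

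## 4 Alignment by charts

In this section we regard a dataset as a multigraph on at most $k$ orbits, with at most $k^2$ edges. The proofs are in Appendix A.

**Charts.** A *chart* $(S,\lambda)$ is a set $S$ of orbits together with a representative $\lambda(u)\in\mathcal V$ of each $u\in S$. It *catches* a pair if both ends lie in $S$, and then aligns it at cost $\|\lambda(u)-\lambda(v)\|^2$. An *atlas* is a list of charts, the last of which contains every orbit. It aligns each pair by the first chart that catches it.

**Proposition 4.1 (Deep-Align can simulate an atlas).** *The alignments of an atlas with $N$ charts are produced by a Deep-Align model with $2N$ channels.*

For example, let chart $i$ contain the orbits $1,\dots,i$, all aligned optimally to a representative of orbit $i$. This atlas is optimal on every pair, so $d(k,1)\le 2k$. At the other extreme, fact (R) gives a small atlas with moderate error.

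**Proposition 4.2 (A coarse atlas).** *There is an atlas with $O(\log k)$ charts that aligns every pair at cost at most $R^2\ell(u,v)^2$, where $R=O(\log k)$.*

**Aligning along walks.** For every two distinct orbits, fix a pair of representatives at distance $\ell$. The $G$-translates of this pair form a bijection between the two orbits. Given a representative $\tilde x_0$ of $x_0$, a walk $W=(x_0,\dots,x_t)$ therefore has a *lift* $\tilde x_0,\dots,\tilde x_t$, obtained by following these bijections. The quantity
$$D(W)=\|\tilde x_t-\tilde x_0\|^2$$
does not depend on $\tilde x_0$ and is unchanged when $W$ is reversed.

**Proposition 4.3 (Closed-walk inequality).** *Let $M\ne0$ be a symmetric nonnegative matrix with zero diagonal, indexed by orbits. Draw a closed walk $x_0,\dots,x_{2r}=x_0$ with probability proportional to $\prod_iM(x_i,x_{i+1})$. Then*
$$\mathbb E\,D(x_0,\dots,x_{2r-1})\le\alpha_0\,\mathbb E\,\ell(x_0,x_1)^2,\qquad \alpha_0:=2r-\tfrac12 .$$

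**Many walks in one chart.** To use this inequality, we align the two ends of a walk to a common *hub* in its middle. A single chart can hold many hubs. It may then catch a pair whose ends belong to different hubs. Such events will be rare, and we limit their cost by taking the hubs' representatives from the coarse atlas.

**Proposition 4.4 (One random chart).** *Let $r\ge2$, $R\ge1$ and $0<\eta\le1/(25r^2R^2)$. There is $\theta=\theta(k,r,\eta)\in(0,1)$, with*
$$1/\theta=O_r\big(k^{1/r}\eta^{-2}\log^2k\,\log^2(k/\eta)\big),$$
*for which the following holds. Fix base representatives $\lambda_0$ of at most $k$ orbits, divided into a left and a right side. Call a left–right pair* admissible *if $\|\lambda_0(u)-\lambda_0(v)\|\le R\,\ell(u,v)$. Let $B$ be a nonempty multiset of admissible pairs with $\ell\le T$. Then there is a random chart on these orbits such that:*

1. *it catches at least $\theta|B|/2$ pairs of $B$ in expectation;*
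2. $\mathbb E\sum_{e\in B\text{ caught}}\big(\mathrm{cost}(e)-\alpha_0\ell(e)^2\big)\le10r\eta\theta T^2|B|$;
3. *every admissible pair $e$ with $\ell(e)>T$ satisfies*
$$\mathbb E\big[\mathrm{cost}(e)\,\mathbf 1\{e\text{ is caught at cost}>4r^2T^2\}\big]\le\eta\theta\,\ell(e)^2.$$

Drawing such charts repeatedly, from short pairs to long pairs, gives the upper bound in Theorem 3.1.

## 5 Lower bounds

The next two results allow completely arbitrary neuron features, which may even differ between the first and the second input. In both, $H$ is a connected graph with $k$ vertices and $m$ edges. We construct one generic network for each vertex, and the dataset consists of the oriented edges. The proofs are in Appendix B.

**Proposition 5.1 (Few short walks).** *Fix $r$ and $\alpha<2r+1$. Suppose that $H$ is bipartite and that, for each $j\le r$, any two vertices (possibly equal) are joined by at most $s$ non-backtracking walks of length $j$. Then there are networks with two hidden layers on which the factor $\alpha$ requires $d=\Omega(m/(sk))$.*

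The graph may contain many short cycles, so a model has many good alignments to choose from. We build into the networks a test for every choice it could make. Whichever walks it chooses, its features must realize all sign patterns on a large set of edges.

When $H$ has no short cycles, the model has no such choice and much smaller networks suffice.

**Proposition 5.2 (No short cycles).** *Fix an integer $t\ge2$ and $\alpha<t$. If $H$ has no cycle of length at most $t$, there are networks with two hidden layers of width $O(m)$ on which the factor $\alpha$ requires $d=\Omega(m/k)$.*

## 6 Conclusion

**Limitations.** For $r\ge2$ and $2r-1\le\alpha\le2r-\frac12$, we only know that the exponent lies between $1/r$ and $1/(r-1)$. The upper bound in Theorem 3.1 concerns total error on a given dataset. It does not address training or generalization. Our hard networks are synthetic, and for $r\notin\{1,2,3,5\}$ they are extremely wide. The lower bounds concern squared weight error and inner-product scores. They do not cover loss barriers or further optimization after the forward pass.

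**Summary.** In the worst case over datasets on $k$ generic networks, Deep-Align needs $k^{1/r}$ channels, up to logarithmic factors, to come within a factor $2r$ of the optimal alignment loss. No other encoder improves this exponent.

## A Proofs for Section 4

### Proof of Proposition 4.1

If the orbit of $v$ lies in chart $t$, a unique group element takes $v$ to its representative. Let $p_t(v,i)$ be the position to which this element moves neuron $i$, in a layer of width $n$. Define the $t$-th block of $a(v,i)$ as
$$\delta^t\big(\cos(2\pi p_t(v,i)/n),\ \sin(2\pi p_t(v,i)/n)\big).$$
Set the block to zero if the orbit is not in the chart.

These features are equivariant, and all neurons of $v$ have the same positive norm. Up to a positive factor depending only on $(u,v)$, the score of the neuron pair $(i,j)$ is
$$\sum_{t\text{ catches }(u,v)}\delta^{2t}\cos\frac{2\pi(p_t(u,i)-p_t(v,j))}n .$$
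For the first such $t$, the only matching that maximizes the $t$-th term matches equal positions. For small $\delta$ it is also the unique maximizer of the full score. Unique maximizers persist under small changes of the features, so (U) finishes the proof. ∎

### Proof of Theorem 3.2(a)

Choose a network $c$ with $\mathbb E_v\,\ell(v,c)^2\le\mathbb E\,\ell(u,v)^2$. Let $\lambda(v)$ be a point of the orbit of $v$ closest to $c$, chosen measurably as a function of the orbit. By independence,
$$\mathbb E\|\lambda(u)-\lambda(v)\|^2=2\,\mathbb E\|\lambda(v)-\mathbb E\lambda(v)\|^2\le2\,\mathbb E\,\ell(v,c)^2 .$$

By Lusin's theorem, the two-channel features of this single chart are continuous on an invariant compact set of generic networks, of probability arbitrarily close to one. The best matching wins by a margin that depends only on the widths. Hence (U) reproduces the chart on that set. Elsewhere the cost is at most $2\|u\|^2+2\|v\|^2$, which is integrable. ∎

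### Proof of Proposition 4.2

Let $X$ be the set of orbits. Apply (R) with $\epsilon=1/\log_2(2k)$, and round the ultrametric up to powers of two. We obtain $Y\subseteq X$ with $|Y|\ge|X|/2$ and an ultrametric $\rho$ on $Y$ with $\ell\le\rho\le C\ell$, where $C=256\log_2(2k)$.

Order $Y$. For each $y$ other than the first, take the smallest $\rho$-ball around $y$ in which $y$ is not first. Call the first point of that ball the *parent* of $y$. Choose representatives so that every point is aligned optimally to its parent.

Along a chain of parents, the $\rho$-lengths of the steps are strictly increasing powers of two. If $\rho(y,y')=\Delta$, both chains therefore reach the first point of their common ball of radius $\Delta$ within total length $2\Delta$. This gives $\|\lambda(y)-\lambda(y')\|\le4C\ell(y,y')$.

Align each $x\in X\setminus Y$ optimally to a nearest point $y_x\in Y$. For $y\in Y$ we have $\ell(y_x,y)\le2\ell(x,y)$, so
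$$\|\lambda(x)-\lambda(y)\|\le(8C+1)\,\ell(x,y).$$
Thus $(X,\lambda)$ serves all pairs with an end in $Y$. Recurse on $X\setminus Y$ and list the resulting charts first. ∎

### Proof of Proposition 4.3

Extend the walk periodically and lift it, starting from a representative that depends only on $x_0$. Let $e_i=\tilde x_{i+1}-\tilde x_i$. Inner products of increments do not depend on the starting representative, and the law of the walk is invariant under rotation. Hence $\mathbb E\langle e_i,e_j\rangle=c(|i-j|)$ for some function $c$. We have $c(0)=\mathbb E\,\ell(x_0,x_1)^2$ and $|c(j)|\le c(0)$.

We use reflection positivity. Given $x_0$ and $x_r$, the two halves of the closed walk are independent and identically distributed. So are their increment sequences $(e_0,\dots,e_{r-1})$ and $(-e_{-1},\dots,-e_{-r})$. For all real $\beta_0,\dots,\beta_{r-1}$ it follows that
$$-\sum_{i,j}\beta_i\beta_j\,c(i+j+1)=\mathbb E\Big\|\mathbb E\Big[\sum_i\beta_ie_i\,\Big|\,x_0,x_r\Big]\Big\|^2\ge0 .$$
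Define a linear functional on polynomials of degree at most $2r-2$ by $\Lambda(z^j)=-c(j+1)$. It is nonnegative on squares, and therefore on all such polynomials that are nonnegative on $\mathbb R$.

Put $t=2r-1$ and $q(z)=\sum_{j=1}^{t-1}(t-j)z^{j-1}$. Expanding the square gives
$$\mathbb E\,D=\mathbb E\|e_0+\dots+e_{t-1}\|^2=t\,c(0)-2\Lambda(q).$$
The polynomial $q(z)+z^{t-1}/4$ is clearly nonnegative for $z\ge0$. It is also nonnegative for $z<0$, because $t-1$ is even and
$$(1-z)^2\big(q(z)+\tfrac14z^{t-1}\big)=\tfrac14z^{t-1}(1+z)^2+(t-1)-tz .$$
Therefore $-2\Lambda(q)\le\frac12\Lambda(z^{t-1})=-\frac12c(t)\le\frac12c(0)$. ∎

### Proof of Proposition 4.4

**Step 1: bounding return probabilities.** Let $w$ be the symmetric probability measure that gives mass $1/(2|B|)$ to each orientation of each element of $B$. Let $\mu$ be its marginal. For a subset $U$ of the support of $\mu$ and $u,v\in U$, put
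$$M(u,v)=\frac{w(u,v)}{\sqrt{\mu(u)\mu(v)}},\qquad p_j(u,v)=\frac{M^j(u,v)}{\sqrt{\mu(u)\mu(v)}},\qquad Z=\operatorname{tr}M^{2r}.$$
Here $M$ is indexed by $U$, and we set $p_j=0$ outside $U\times U$. Note that $\sum_u\mu(u)p_j(u,u)=\operatorname{tr}M^j$.

Since $M$ is a principal submatrix of a normalized adjacency matrix, $\|M\|\le1$ and $Z\le k$. If $\mu(U)\ge3/4$, then $w(U\times U)\ge1/2$. Testing $M$ on $\sqrt\mu$ then gives $\|M\|\ge1/2$, so $Z\ge4^{-r}$. In that case Hölder's inequality gives
$$\operatorname{tr}M^{2r-2}\le k^{1/r}Z^{1-1/r}\le bZ,\qquad b:=4k^{1/r}.$$

Let $n_0=\lfloor\log_2k\rfloor+2r+1$ and $K=16n_0$. Start with $U$ equal to the support of $\mu$. In each round, delete all $u$ with $p_{2r}(u,u)>KZ/2$ or $p_{2r-2}(u,u)>KbZ/2$. Stop after the first round in which $Z$ keeps at least half its value.

By Markov's inequality a round removes mass at most $4/K$, so $\mu(U)\ge3/4$ throughout the first $n_0$ rounds. Since $k2^{-n_0}<4^{-r}$, the process stops within these rounds. Deletions only decrease $p_j$, so for the final $U$ and $Z$,
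$$p_{2r-2}(u,u)\le KbZ,\qquad p_{2r}(u,u)\le KZ\qquad\text{for all }u .$$

For a hub $h\in U$, a left vertex $u$ and a right vertex $v$, put $\psi_h(u)=p_{r-1}(h,u)$ and $\varphi_h(v)=p_r(h,v)$. Then
$$\begin{gathered}\sum_h\mu(h)\psi_h(u)^2\le KbZ,\qquad \sum_h\mu(h)\varphi_h(v)^2\le KZ,\\ \sum_h\mu(h)\psi_h(u)\varphi_h(v)=p_{2r-1}(u,v).\end{gathered}\tag{1}$$

**Step 2: the chart.** For $x>0$, let $[x]$ be the least integer power of two that is at least $x$. Let $\Gamma$ be the set of integer powers of two between $\eta/(Kb)$ and $K/\eta$. Define
$$J=|\Gamma|,\qquad\theta=\frac{\eta^2}{4K^2bJ^2}.$$
This $\theta$ has the stated size.

Choose $\gamma\in\Gamma$ uniformly. For each hub $h$ and each integer power of two $\sigma$, independently create a Poisson number of *clusters* with mean $J\theta\mu(h)\gamma\sigma^2/Z$. Each such cluster independently invites

- every left $u$ with $[\psi_h(u)]=\sigma$, with probability $\psi_h(u)/\sigma$;
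- every right $v$ with $[\varphi_h(v)]=\gamma\sigma$, with probability $\varphi_h(v)/(\gamma\sigma)$.

Only finitely many pairs $(h,\sigma)$ can invite any vertex. Each invitation comes with an independent walk from $h$ to the invited vertex, of length $r-1$ on the left and $r$ on the right. The walk is drawn with probability proportional to the product of its entries of $M$, and is lifted starting from $\lambda_0(h)$.

The chart consists of the vertices invited exactly once, each represented by the end of its lifted walk. That end is within $rT$ of $\lambda_0(h)$. By admissibility along the walk, the base representative of the vertex is within $rRT$ of $\lambda_0(h)$. Hence
$$\|\lambda(x)-\lambda_0(x)\|\le2rRT\quad\text{for every }x\text{ in the chart.}\tag{2}$$

**Step 3: catches by different clusters.** Fix $\gamma$. Let $a_u$ and $a_v$ be the expected numbers of invitations of a left $u$ and a right $v$. By (1) and $[x]\le2x$,
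$$a_u\le2J\theta Kb\gamma\le\eta/2,\qquad a_v\le2J\theta K/\gamma\le\eta/2,\qquad a_ua_v\le\eta^2\theta .$$

Call a catch *joint* if the two invitations come from the same cluster, and *stray* otherwise. The numbers of clusters that invite only $u$, only $v$, and both are independent Poisson variables. So a stray catch has probability at most $a_ua_v\le\eta^2\theta$.

By (2), a caught admissible pair costs at most $25r^2R^2\max(\ell,T)^2$. Stray catches therefore contribute at most
$$\eta\theta\max(\ell,T)^2\tag{3}$$
to its expected cost. A joint catch costs $D(W)\le(2r-1)^2T^2$, where $W$ is the walk from $u$ through the hub to $v$. This proves claim 3.

**Step 4: joint catches.** Given $\gamma$, the expected number of clusters that invite both $u$ and $v$ is
$$\rho_\gamma=\frac{J\theta}Z\sum_h\mu(h)\psi_h(u)\varphi_h(v)\,\mathbf 1\big\{[\varphi_h(v)]=\gamma[\psi_h(u)]\big\}.$$
A joint catch has probability $\rho_\gamma e^{-(a_u+a_v-\rho_\gamma)}\ge(1-\eta)\rho_\gamma$.

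Averaging over $\gamma$ misses only the terms whose ratio $[\varphi]/[\psi]$ lies outside $\Gamma$. These terms satisfy $\varphi\le2\eta\psi/(Kb)$ or $\psi\le2\eta\varphi/K$. By (1), they contribute at most $4\eta Z$ to $\sum_h\mu\psi\varphi$. Thus
$$\Pr[(u,v)\text{ is caught jointly}]\ge(1-\eta)\,\theta\,\big(p_{2r-1}(u,v)/Z-4\eta\big).\tag{4}$$

Write $M(W)$ for the product of the entries of $M$ along $W$. Summing over all clusters that invite both ends bounds the expected cost from joint catches of $(u,v)$ by
$$\frac{\theta}{Z\sqrt{\mu(u)\mu(v)}}\sum_{W}M(W)D(W),\tag{5}$$
where $W$ runs over the walks in $U$ of length $2r-1$ from $u$ to $v$.

For $u,v\in U$, the multiplicity of $(u,v)$ in $B$ is $2|B|\sqrt{\mu(u)\mu(v)}\,M(u,v)$. Summing over $B$ therefore closes each walk $W$ into a closed walk of length $2r$. Let $\mathbb E_\circ$ denote expectation under the law in Proposition 4.3. Reversing $W$ exchanges the two sides and preserves both $D(W)$ and the length of the closing edge.

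Summing (5) over $B$ now shows that the expected total cost of joint catches is at most
$$\theta|B|\,\mathbb E_\circ D\le\alpha_0\theta|B|\,\mathbb E_\circ\ell^2 .$$
Summing (4) shows that the expected number of joint catches is at least $(1-5\eta)\theta|B|$, which proves claim 1. Summing (4) with weights $\ell(e)^2\le T^2$ gives
$$\mathbb E\sum_{e\in B\text{ caught}}\ell(e)^2\ge\theta|B|\big(\mathbb E_\circ\ell^2-5\eta T^2\big).$$
With (3), the left side of claim 2 is at most $(5\alpha_0+1)\eta\theta T^2|B|\le10r\eta\theta T^2|B|$. ∎

### Proof of the upper bound in Theorem 3.1

The bound $2k$ was shown in Section 4. Let $r\ge2$ and $\epsilon=(\alpha-\alpha_0)/5$. We may assume that $k$ is large and $\mathrm{OPT}>0$. Constants below depend on $r$ and $\epsilon$.

**Reduction to bipartite multigraphs.** Colour the orbits with $\chi=\lceil R^2/\epsilon\rceil$ colours. By averaging over random colourings, we can ensure that the monochromatic pairs have total $\ell^2$ at most $\mathrm{OPT}/\chi$. Replace each chart $(X,\lambda_0)$ of the coarse atlas by the following sequence:

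1. its restrictions to the colour classes;
2. for each two colours, a list of random charts, described below, on the orbits of $X$ with those colours;
3. the chart $(X,\lambda_0)$ itself.

All new charts lie inside $X$. So every pair is aligned within the sequence that replaces its coarse chart. The monochromatic pairs cost at most $\epsilon\,\mathrm{OPT}$ in total. Every other pair *belongs* to one list, determined by its coarse chart and its two colours. It is admissible there, and no chart before that list catches it.

**Length bands.** Put $Q=\lceil4r^2/\epsilon\rceil$ and
$$T_j=(2r)^{i+Qj}\sqrt{\mathrm{OPT}/|E|}\qquad(j\ge0),$$
where $i\in\{0,\dots,Q-1\}$ is a shift. Band $0$ consists of the pairs with $\ell\le T_0$, and band $j\ge1$ of those with $T_{j-1}<\ell\le T_j$. Since $\ell^2\le\mathrm{OPT}$ and $|E|\le k^2$, there are $O(\log k)$ bands. Writing $j(e)$ for the band of $e$, we have
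$$\sum_eT_{j(e)}^2\le(2r)^{2Q}\sum_e\max\big(\ell(e)^2,\mathrm{OPT}/|E|\big)\le2(2r)^{2Q}\,\mathrm{OPT}.\tag{6}$$

Call a pair *borderline* if $T_j<\ell\le2rT_j$ for some $j$. Each pair is borderline for at most one shift. Choose $i$ so that the borderline pairs have total $\ell^2$ at most $\mathrm{OPT}/Q$.

**The lists.** Let $\eta=c/\log^2k$ for a sufficiently small constant $c$, and let $N=\lceil6\theta^{-1}\ln k\rceil$. In each list, process the bands in increasing order, with $N$ steps per band. At a step of band $j$, let $B$ consist of the pairs of that band that belong to the list and are still uncaught. If $B$ is nonempty, append a chart drawn from Proposition 4.4 with $T=T_j$.

By claim 1, the probability that some pair is uncaught at the end of its band is at most $k^2(1-\theta/2)^N\le1/k$. Let $Y$ be the total cost of the pairs caught by the end of their band. It has three parts.

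- *Pairs caught during their own band.* By claims 1 and 2, the expected excess over $\alpha_0\ell^2$ at a step is at most $20r\eta T^2$ times the expected number of catches. By (6), these pairs cost at most $(\alpha_0+40r\eta(2r)^{2Q})\,\mathrm{OPT}$ in expectation.
- *Pairs caught during an earlier band $j$ at cost at most $4r^2T_j^2$.* The cost is always at least $\ell^2$, so these pairs are borderline. They cost at most $4r^2\,\mathrm{OPT}/Q\le\epsilon\,\mathrm{OPT}$.
- *Other pairs caught during an earlier band.* By claim 3, they cost $O(\eta\theta N\log k)\,\mathrm{OPT}=O(c)\,\mathrm{OPT}$ in expectation.

For small $c$ this gives $\mathbb EY\le(\alpha_0+3\epsilon)\mathrm{OPT}$. By Markov's inequality, $Y\le(\alpha_0+4\epsilon)\mathrm{OPT}$ with probability at least $\epsilon/(\alpha_0+4\epsilon)>1/k$. So some outcome satisfies this bound and catches every pair in time. Including the monochromatic pairs, its total cost is at most $\alpha\,\mathrm{OPT}$.

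Finally, $\chi=O(\log^2k)$ and $1/\theta=O(k^{1/r}\log^8k)$. The number of charts is
$$O(\log k\cdot\chi^2\cdot\log k\cdot N)=O(k^{1/r}\log^{15}k),$$
and Proposition 4.1 applies. ∎

## B Proofs for Section 5

Both constructions have input and output dimension one, and all unspecified parameters are zero. Every edge will have optimal cost $1$. Put $t=2r+1$ in the case of Proposition 5.1. Given arbitrary normalized features, call an edge *cheap* if every maximizer of the scores has cost less than $t$.

We can make the networks generic by moving each by at most $\delta$. This changes the square root of any cost by at most $2\delta$. If at most $\epsilon m$ edges are cheap, the total cost after the perturbation is at least
$$(1-\epsilon)\frac{(\sqrt t-2\delta)^2}{(1+2\delta)^2}\,\mathrm{OPT}.$$
This exceeds $\alpha\,\mathrm{OPT}$ for small constants $\epsilon$ and $\delta$. Since the features are arbitrary, it suffices to bound the number of cheap edges for the unperturbed networks.

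### Proof of Proposition 5.1

**Step 1: covers.** A *cover* of $H$ consists of a finite set $C_u$ for each vertex $u$ and a bijection $C_u\to C_v$ for each oriented edge, with inverse bijections for opposite orientations. A walk $P$ from $u$ to $v$ induces a bijection $\tau_P:C_u\to C_v$.

An *immersion* is a graph with a homomorphism to $H$ that is injective on every neighbourhood. Its edges above a given edge of $H$ form a partial matching. Completing these matchings shows that every immersion with at most $N$ vertices is contained in a cover with $C_u=\{1,\dots,N\}$ for all $u$. Take $N=2k^{2r}$, and let $C$ be the disjoint union of **all** such covers.

Call two walks from $u$ *equivalent* if they have the same endpoint and induce the same bijection in $C$. Let $H_u$ be the finite graph on equivalence classes in which $[P]$ is adjacent to each one-step extension $[Pe]$.

The graph $H_u$ has no cycle of length at most $2r$. Such a cycle would project to a closed non-backtracking walk $P$ that induces the identity in $C$. But a path mapped onto $P$ is an immersion with distinct endpoints, so $\tau_P$ moves a point.

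Let $P$ be a walk from $u$ to $v$. Prepending $P$ is an isomorphism $H_v\to H_u$ that depends only on $[P]$. Denote its inverse by $\pi_P$. The prefixes of $P$ trace a walk in $H_u$ from the empty class to $[P]$. Let $x_P\in\mathbb F_2^{E(H_u)}$ record the edges that this walk uses an odd number of times. Extend $\tau_P$ to
$$I_u=C_u\sqcup\big(E(H_u)\times\mathbb F_2\big)\qquad\text{by}\qquad\tau_P(f,\beta)=\big(\pi_Pf,\ \beta+x_P(f)\big).$$
Since $x_{PP'}(f)=x_P(f)+x_{P'}(\pi_Pf)$, the sets $I_u$ again form a cover.

**Step 2: the networks.** Fix a vertex $o$ and identify $I_o$ with $\{1,\dots,n\}$. Let $\Gamma_u$ be the set of bijections $\tau_P:I_u\to I_o$ given by walks from $u$ to $o$. The network of $u$ has hidden layers $I_u$ and $\Gamma_u$, whose sizes do not depend on $u$. The weight between $i\in I_u$ and $\gamma\in\Gamma_u$ is $\sqrt t\,\gamma(i)$. The bias of the neuron $(f,\beta)$ is $\beta/\sqrt2$, for $\beta\in\{0,1\}$.

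An alignment of an edge $(u,v)$ is a pair of bijections $p:I_u\to I_v$ and $q:\Gamma_u\to\Gamma_v$. Suppose it costs less than $t$. Then it preserves all weights, so $q(\gamma)\circ p=\gamma$ for every $\gamma$. It follows that $q$ determines $p$, and that $p=\tau_P$ for some walk $P$ from $u$ to $v$. The cost comes from the biases alone and equals the Hamming weight $|x_P|$.

The support of $x_P$ has at most $2r$ edges, so it is a forest. Its only vertices of odd degree are the empty class and $[P]$, so it is a path between them. Its projection to $H$ is a non-backtracking walk with the same class and the same vector $x_P$. Therefore:

> Every alignment of cost less than $t$ has $p=\tau_P$ for a non-backtracking walk $P$ whose length equals the cost.

The edge itself gives an alignment of cost $1$, which is optimal.

**Step 3: giving each walk a private step.** Orient all edges from left to right. For each cheap edge $e=(u,v)$, choose a maximizer and its walk $P_e$. Since $H$ is bipartite, the length of $P_e$ is an odd number $2j+1\le2r-1$. Write $P_e=A_ef_eB_e^{-1}$, where $A_e$ starts at $u$, $B_e$ starts at $v$, and the single step $f_e$ is chosen as follows:

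1. if the last step of $P_e$ is $u\to v$, take the last step;
2. otherwise, if the first step is $u\to v$, take the first step;
3. otherwise, take the middle step.

Length and case divide the cheap edges into at most $3r$ classes. Keep a largest class. Within it, the lengths $a=|A_e|$ and $b=|B_e|$ are constant. Say that distinct edges $e,e'$ *conflict* if $A_ef_e=A_{e'}f_{e'}$ or $B_ef_e^{-1}=B_{e'}f_{e'}^{-1}$.

In cases 1 and 2 there are no conflicts, because each of these walks joins the two ends of $e$. In case 3 we have $j\ge1$. Suppose that $A_{e'}f_{e'}=A_ef_e$ and that this walk ends at $h$. Then $e'=(u,v')$ for some $v'$. Following $B_{e'}^{-1}$ by the step $v'\to u$ gives a walk of length $j+1\le r$ from $h$ to $u$. This walk is non-backtracking because $e'$ is not in case 1, and it determines $e'$.

So at most $s$ edges of the class share the walk $A_ef_e$. By symmetry, at most $s$ share $B_ef_e^{-1}$. Greedy selection gives a conflict-free set $E'$ containing at least a $1/(6rs)$ fraction of the cheap edges.

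**Step 4: every sign pattern occurs.** Fix any $\sigma\in\mathbb F_2^{E'}$. For each vertex $x$, take two copies, indexed by $\beta\in\mathbb F_2$, of the tree of non-backtracking walks from $x$. Truncate the trees at depth $a$ for left vertices and at depth $b$ for right vertices. For each $e\in E'$ and each $\beta$, join $(A_e,\beta)$ to $(B_e,\beta+\sigma_e)$.

Map every walk to its endpoint. The result is an immersion, because the walks $P_e$ do not backtrack and $E'$ has no conflicts. It has at most $N$ vertices, so it is contained in $C$. The roots of its trees give distinct neurons $i_{x,0},i_{x,1}\in C_x$ with
$$\tau_{P_e}(i_{u,\beta})=i_{v,\beta+\sigma_e}\qquad\text{for all }e=(u,v)\in E'.$$

Let $y_x\in\mathbb R^d$ be the normalized feature of $i_{x,0}$ minus that of $i_{x,1}$. In the chosen maximizer for $e$, exchange the partners of $i_{u,0}$ and $i_{u,1}$. This changes $p$ but not $q$, so the new alignment costs at least $t$. Since $e$ is cheap, the new alignment has a strictly smaller score. The difference of the two scores is
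$$(-1)^{\sigma_e}\langle y_u,y_v\rangle>0 .$$

As $\sigma$ was arbitrary, the polynomials $\langle y_u,y_v\rangle$, for $(u,v)\in E'$, attain all $2^{|E'|}$ sign patterns. They have $dk$ variables. Since $2^z>8ez$ for $z\ge8$, fact (W) gives $|E'|\le8dk$. Hence at most $48rsdk$ edges are cheap, which proves the proposition. ∎

### Proof of Proposition 5.2

**The networks.** Fix a rooted spanning tree, and let $x_u\in\mathbb F_2^{E(H)}$ be the tree path from the root to $u$. Fix an integer $q>4/\epsilon$ and draw $\sigma_1,\dots,\sigma_q\in\mathbb F_2^{E(H)}$ independently and uniformly.

Consider the linear system which says that $z\in\mathbb F_2^{E(H)}$ has even degree at every vertex and that $\zeta_j=\langle\sigma_j,z\rangle$ for $j\le q$. By introducing partial sums, write it as $O(qm)$ homogeneous equations with at most three variables each. All variables are determined by $z$.

The first hidden layer has a neuron for each variable and each value in $\mathbb F_2$. Its input weight is $\sqrt t$ times the index of the variable. The second hidden layer has a neuron for each equation and each satisfying assignment of that equation. Its output weight is $\sqrt t$ times the index of the equation. It is joined with weight $\sqrt t$ to the first-layer neurons that make up its assignment. In the network of $u$, the neuron $(z_f,\beta)$ has bias $\mathbf 1\{\beta\ne x_u(f)\}/\sqrt2$.

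An alignment of $e=(u,v)$ with cost less than $t$ preserves all weights. So it adds a fixed vector to the values of the variables, and this vector determines the alignment. The images of the all-zero assignments show that the vector solves the system. Conversely, every solution gives a weight-preserving alignment, of cost $|x_u+x_v+z|$.

This cost is $1$ for $z=c_e:=x_u+x_v+\mathbf 1_e$. For any other solution, $z+c_e$ is nonzero with all degrees even. It therefore has at least $t+1$ edges, and the cost is at least $t$.

**Counting.** On a cheap edge, the only maximizer is the alignment given by $c_e$. Let $y_{u,j}$ and $y'_{v,j}$ be the differences of the normalized features of the two neurons of $\zeta_j$, in the first and the second input. Exchanging partners as before gives
$$(-1)^{\langle\sigma_j,c_e\rangle}\langle y_{u,j},y'_{v,j}\rangle>0\qquad(j=1,\dots,q).$$

A small perturbation of these vectors preserves the strict signs and makes the inner products nonzero on all edges. Suppose $2dk\le cm$ for a small constant $c=c(\epsilon)\le\epsilon$. By padding with zeros, we may take $d$ to be the largest such integer. By (W), each $j$ then allows at most $2^{\epsilon m/4}$ sign patterns.

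The vectors $c_e$ of non-tree edges are linearly independent, so their bits $\langle\sigma_j,c_e\rangle$ are independent and uniform. The probability that some $q$ patterns are all correct on a common set of at least $\epsilon m/2$ non-tree edges is at most
$$2^m\cdot2^{q\epsilon m/4}\cdot2^{-q\epsilon m/2}<1 .$$
Fix $\sigma_1,\dots,\sigma_q$ for which this does not happen. For all features, at most $\epsilon m/2+k\le\epsilon m$ edges are then cheap. ∎

### Proof of the lower bounds in Theorems 3.1 and 3.2

**Independent networks.** Apply Proposition 5.2 to the complete graph with $t=2$. Reversed pairs obey the same bound, since the features of the two inputs were arbitrary. Diagonal pairs add nothing to the optimum. This proves Theorem 3.2(b).

**The cases $r\in\{1,2,3,5\}$.** Apply Proposition 5.2 with $t=2r+1$. Connected graphs on at most $k$ vertices with girth $2r+2$ and $\Theta(k^{1+1/r})$ edges are given by complete bipartite graphs, incidence graphs of projective planes, and the graphs of Benson (1966).

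**General $r$.** Take a random bipartite graph with $n=\lfloor k/2\rfloor$ vertices on each side and edge probability $n^{1/r-1}$. With high probability it has $\Theta(n^{1+1/r})$ edges.

For $2\le j\le r$, the expected number of paths of length $j$ between two given vertices is at most $1$. So the probability that there are $L$ internally disjoint ones is at most $1/L!$. For $L=\lceil\log k\rceil$, with high probability this happens for no pair and no $j$.

Let $s_j$ be the largest number of paths of length $j$ between two vertices. Every such path passes through an interior vertex of a maximal internally disjoint family. Therefore
$$s_1\le1,\qquad s_j\le Lj\sum_{i=1}^{j-1}s_is_{j-i},$$
and induction gives $s_j=O(L^{j-1})$.

The expected number of cycles of length at most $r$ is $O(n)$. Deleting one edge from each removes a vanishing fraction of the edges with high probability. Afterwards, every non-backtracking walk of length at most $r$ is a path. Some component has $\Omega(k^{1/r})$ edges per vertex. Proposition 5.1, applied to this component with $s=O(\log^{r-1}k)$, gives $d=\Omega(k^{1/r}/\log^{r-1}k)$. ∎
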